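# Which Datasets Can a Barrier-Certified Neural ODE Classify?

Claude

*Autonomous unpublished manuscript*

***Abstract*— A neural ODE can be certified by requiring its classification margin to obey a barrier inequality along each trajectory. We ask what this requirement costs in expressive power, and answer for two classes and a time-invariant, unaugmented flow. A dataset can be certified exactly when it is separated by a hypersurface, flat at infinity, whose normal never points opposite to the readout vector. For classes at $\ell_p$ distance $\delta$ in $\mathbb R^d$ and attacks of radius $\epsilon$, the optimal uncertified fraction lies, in the worst case, between $(\epsilon/540\delta)^{\lfloor d/2\rfloor}$ and $(131\epsilon/\delta)^{\lfloor d/2\rfloor}$. The lower bound holds on data that an uncertified neural ODE classifies with full robustness. For a smooth decision boundary and a fixed readout, the exact exponent is determined by the signs of the principal curvatures where the normal is reversed.**

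## I. INTRODUCTION

A neural ordinary differential equation (NODE) classifies an input by moving it along a learned flow and applying a linear readout [5]. Control theory supplies conditions on the flow that certify the result [4, 9, 16]. Yang, Jia, Zhang and Jin [1] take the flow to be time-invariant and use the margin of the readout itself as a barrier function.

This study asks *which datasets admit such a certified model at all, and how much data must be given up when none exists*. The closest work falls into two groups:

1) *Topological obstructions.* A flow is a homeomorphism, so it cannot separate nested classes [6, 13] or linked ones [15].
2) *Constructive results.* Time-varying flows can interpolate finite datasets [18, 3]. Feedforward ReLU networks of width $k$ can memorize $n$ points at a robust radius of roughly $n^{-2/k}$ times their separation, up to dimension-dependent factors [7].

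Neither group constrains how the margin evolves. Our starting observation is that the barrier forces every misclassified point to move monotonically toward the readout hyperplane. Time invariance then forbids its path to pass through the starting position of a point of the other class, because that point would be carried across first. The resulting obstruction is geometric, and it occurs in data whose topology is trivial. Our contributions are:

- An exact characterization of certifiable datasets (Theorem 1);
- The worst-case cost of certification in every dimension and every $\ell_p$ norm, sharp up to an absolute constant in the attack radius (Theorem 2);
- An integer power law for the cost on individual tasks, with a curvature formula for its exponent (Theorem 3).

**Contextualization of contributions.** The obstructions of [6, 13, 15] vanish on our hard datasets in Theorem 2. Converse barrier theorems such as [14] fix the dynamics and choose the barrier, whereas here the barrier is tied to the readout and the dynamics are free. The necessity of the certificate is listed as future work in [1]. We show that it fails in a strong sense: a dataset can have a robust model and no certified one. To our knowledge, neither the characterization nor the rates were known.

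The proofs borrow several classical devices:

- upward rotation of a normal field [17];
- deformation onto the skeleton of a grid [8, 19];
- the two types of boundary critical point in Morse theory [10], and perturbation of a gradient-like field between levels [12].

Reading height as time also relates our problem to evasion paths in sensor networks [2].

Sec. II fixes the model, and Sec. III gives the characterization and two tools. Sec. IV derives the rates, Sec. V gives examples, and Sec. VI concludes. Proofs are in the Appendix.

**Notations.** Throughout, $d\ge2$ and $m=\lfloor d/2\rfloor$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for a fixed $\ell_p$ norm with $1\le p\le\infty$, and $[r]_+=\max(r,0)$. Given a unit vector $w$, the *height* of $x$ is $s(x)=w\cdot x$ and its *horizontal part* is $\bar x=x-s(x)w$. A *cutoff* is a smooth, compactly supported function with values in $[0,1]$.

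## II. PRELIMINARIES

### A. Neural ODEs

Let $z(t,x)$ solve

$$\dot z=f(z),\qquad z(0)=x\in\mathbb R^d, \tag{1}$$

where $f$ is globally Lipschitz. Labels are $y=\pm1$. The barrier of [1] is $[Wz]_y-\max_{k\ne y}[Wz]_k$. For two classes it becomes, after scaling,

$$h_y(z)=y\,(w\cdot z+w_0),\qquad |w|=1,$$

with $w_0=0$. We allow any bias $w_0$. A *model* is a tuple $\theta=(f,w,w_0,\alpha,T)$, where $T>0$ and $\alpha:\mathbb R\to\mathbb R$ is strictly increasing with $\alpha(0)=0$.

### B. Certificate and attack model

**Definition 1.** A model *certifies* $(x,y)$ if $h_y(z(T,x))>0$ and

$$\dot h_y(z(t,x))\ge-\alpha\big(h_y(z(t,x))\big)\quad\text{for all }t\in[0,T]. \tag{2}$$

It *robustly certifies* $(x,y)$ at radius $\epsilon$ if it certifies $(x',y)$ whenever $\|x'-x\|\le\epsilon$.

A *pair* $A_\pm$ consists of two disjoint compact sets, such as the unions of the perturbation balls of the two classes. It is *$w$-certifiable* if one model with readout direction $w$ certifies every $(x,y)$ with $x\in A_y$.

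A pair is *classifiable* if $h_y\circ\Psi>0$ on $A_y$ for some readout and some diffeomorphism $\Psi$ equal to the identity outside a compact set. Any NODE that classifies the pair with positive margin gives such a $\Psi$, after its field is smoothed and cut off.

*Remark 1.* Theorem 1 of [1] states the barrier inequality for $t\in[0,T]$, while the training loss there evaluates it only at $t=T$. We study the requirement along the whole trajectory. Proposition 1 shows that the terminal requirement costs nothing.

## III. METHODOLOGY

### A. A criterion for certifiability

For a smooth score $F$, call $x$ a *$w$-reversed point* if $F(x)=0$ and $\nabla F(x)=-\lambda w$ for some $\lambda\ge0$. Having no such point means that $\{F=0\}$ is a regular hypersurface whose Gauss map omits $-w$.

**Theorem 1 (Characterization).** *For a pair $A_\pm$ and a unit vector $w$, the following are equivalent.*

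*(i) The pair is $w$-certifiable.*

*(ii) Some smooth $F$, equal to $w\cdot x$ outside a compact set, satisfies $yF>0$ on $A_y$ and has no $w$-reversed point.*

*(iii) There is a diffeomorphism $x\mapsto(\pi(x),s(x))$ of $\mathbb R^d$ onto $\mathbb R^{d-1}\times\mathbb R$ such that $s(x_+)>s(x_-)$ whenever $x_\pm\in A_\pm$ and $\pi(x_+)=\pi(x_-)$.*

*(iv) For every $w_0$, $\alpha$ and $T$, some ReLU network $f$ with one hidden layer certifies the pair.*

*Remark 2.* Tuning the bias, the function $\alpha$ or the horizon therefore never enlarges the family of certifiable datasets. One augmented coordinate removes the obstruction: the inputs $(x,0)$ satisfy (iii) when $w$ is the new axis.

The next result locates the source of the restriction.

**Proposition 1.** *Every classifiable pair is classified by a time-invariant NODE that satisfies the barrier inequality for all $t\ge T$. The same NODE satisfies it for all $t\ge0$, with $\alpha(r)=r$, for smooth barriers $\tilde h_y$ that are positive on the final states and obey $\{\tilde h_y\ge0\}\subset\{h_y>0\}$.*

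Thus the cost arises only when the barrier is both tied to the readout and enforced along the trajectory.

### B. Obstructing and constructing certificates

The basic obstruction is a positive cup hooked under a negative cap. Let $D^a$ denote a closed $a$-dimensional ball. The ball $D^0$ is a point with empty boundary.

**Lemma 1 (Hooks).** *Let $a+b=d-1$, and let $\rho:D^a\to\mathbb R^d$ and $\beta:D^b\to\mathbb R^d$ be continuous with disjoint images. Let $w\cdot\omega>0$. Suppose that:*

*(H1) $w\cdot\rho(u)>w\cdot\beta(v)$ for all $(u,v)\in\partial(D^a\times D^b)$;*

*(H2) the map $(u,v,\lambda)\mapsto\rho(u)-\beta(v)+\lambda\omega$ has exactly one zero with $\lambda>0$, and is a local diffeomorphism there.*

*Then the pair $A_+=\rho(D^a)$, $A_-=\beta(D^b)$ is not $w$-certifiable. For $\alpha(r)=r$, this remains true if $f$ may depend continuously on time.*

For constructions, take orthonormal coordinates whose last axis is $w$, and a grid $\tau+\ell\mathbb Z^d$. Put $Q=[-\ell/2,\ell/2]^d$. For $0\le k\le d-1$, define

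$$\begin{aligned}\Sigma_k&=\{x:\ x_i\in\tau_i+\ell\mathbb Z\text{ for at least }d-k\text{ indices }i\},\\ \Sigma_k^*&=\{x:\ x_i\in\tau_i+\ell(\mathbb Z+\tfrac12)\text{ for at least }k+1\text{ indices }i\}.\end{aligned}$$

The skeleton $\Sigma_k$ has dimension $k$, and its dual $\Sigma_k^*$ has codimension $k+1$.

**Lemma 2 (Skeletons).** *(a) If a pair $A_\pm$ avoids $\Sigma_k^*$ and the sets $(A_\pm+Q)\cap\Sigma_k$ form a $w$-certifiable pair, then $A_\pm$ is $w$-certifiable.*

*(b) If $k<m$, every pair contained in $\Sigma_k$ is $w$-certifiable.*

## IV. THEORETICAL ANALYSIS

We measure the cost of certification by a robustness probability, as in [1].

**Definition 2.** For a distribution $\mathbb P$ of labelled points, let $V(\theta)$ be the probability that $\theta$ robustly certifies a sample at radius $\epsilon$. Put

$$E(\mathbb P,\epsilon)=\inf_\theta\,\big(1-V(\theta)\big).$$

Write $E_w$ for the infimum over models with readout direction $w$.

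### A. The worst-case cost

Call $\mathbb P$ *$\delta$-separated* if its two classes have compact supports at $\ell_p$ distance at least $\delta$.

**Theorem 2.** *Let $0<\epsilon<\delta/2$.*

*(a) Every $\delta$-separated distribution satisfies*

$$E(\mathbb P,\epsilon)\le(131\,\epsilon/\delta)^m. \tag{3}$$

*(b) There is a $\delta$-separated dataset of at most $(540\,\delta/\epsilon)^m$ points that no model robustly certifies in full. Its uniform distribution therefore satisfies*

$$E(\mathbb P,\epsilon)\ge\big(\epsilon/(540\,\delta)\big)^m. \tag{4}$$

*Nevertheless, its perturbation balls form a classifiable pair at every radius below $\delta/2$.*

**Corollary 1.** *Every $\delta$-separated dataset of $n$ points can be robustly certified in full at any radius below $\delta n^{-1/m}/131$. For $n>1080^m$, some $\delta$-separated dataset of at most $n$ points is robustly classifiable at every radius below $\delta/2$, but cannot be certified in full at radius $540\,\delta n^{-1/m}$.*

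*Remark 3.* Bound (3) does not depend on the diameter, regularity or number of components of the classes. By Lemma 1, bound (4) also holds for time-varying fields under the choice $\alpha(r)=r$ used for training in [1].

### B. The cost on an individual task

For a continuous $F:\mathbb R^d\to\mathbb R$ and $\gamma>0$, let

$$A_y^\gamma=\{x:\ yF(x)\ge\gamma,\ |x|\le1/\gamma\}.$$

When their union has positive volume, let $\mathbb P_\gamma$ be uniform on it, with labels $\operatorname{sign}F$. Asymptotics refer to $\epsilon\to0$ with everything else fixed.

**Theorem 3.** *(a) For all but at most $\lceil d/2\rceil$ values of $\gamma$, either $E(\mathbb P_\gamma,\epsilon)=0$ for small $\epsilon$, or $E(\mathbb P_\gamma,\epsilon)=\Theta(\epsilon^q)$ for an integer $q$ with $m\le q\le d-1$.*

*(b) Let $F$ be smooth and affine outside a compact set, with $0$ a regular value. Suppose it has finitely many $w$-reversed points, at each of which all principal curvatures of $\{F=0\}$ are nonzero. Let $a(c)$ and $b(c)$ count the positive and negative ones at the reversed point $c$.*

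*If there are no reversed points, then $E_w(\mathbb P_\gamma,\epsilon)=0$ for small $\epsilon$. Otherwise, for every sufficiently small $\gamma$,*

$$E_w(\mathbb P_\gamma,\epsilon)=\Theta(\epsilon^q),\qquad q=\min_c\,\max\{a(c),b(c)\}. \tag{5}$$

*Remark 4.* A reversed bowl is the cheapest defect, since it suffices to give up a tube around one curve. A balanced saddle is the most expensive and attains the exponent of Theorem 2.

## V. EXAMPLES

### A. 2D binary classification

Identify the plane with $\mathbb C$ and consider the two spirals

$$A_\pm=\{\pm te^{it}:\ t_0\le t\le t_1\},\qquad t_0>0.$$

They are classifiable, since rotating each circle of radius $t\in[t_0,t_1]$ by the angle $-t$ sends them to opposite half-axes.

If $t_1-t_0\ge7\pi/2$, they are not certifiable for any readout. Given $w$, choose $t^*\in[t_0+\pi,\,t_1-\pi/2]$ with $e^{it^*}=-w$. The positive arc $|t-t^*|\le\pi/2$ has both ends at height zero. The negative class contains $-(t^*-\pi)w$, which has negative height. The arc passes directly below this point exactly once, and does so transversally. Lemma 1 applies with $(a,b)=(1,0)$ and $\omega=w$.

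### B. Nested classes and folded sheets

For a spherical decision boundary, as in [6], every direction has one reversed point, and all curvatures there have the same sign. Formula (5) gives $q=d-1$.

Now let $d=3$ and $F=w\cdot\Psi$, where $\Psi$ is a compactly supported diffeomorphism. This task is classifiable. Suppose its reversed points are as in Theorem 3(b).

The map $\nabla F/|\nabla F|$ is defined everywhere, so it has degree zero on the boundary of $\{F\ge0\}$ intersected with a large ball. The preimages of $-w$ on this boundary are the reversed points, counted with the sign of the Gaussian curvature. If there are any, one must be a saddle, and $q=1$.

For a fixed readout, such a folded sheet loses order $\epsilon$ of its mass to the certificate. Nested classes, which no flow can separate, lose only order $\epsilon^2$.

## VI. CONCLUSIONS

Enforcing the readout barrier along trajectories restricts a time-invariant NODE to datasets that have a separating surface whose Gauss map omits the reversed readout direction. We determined the resulting loss in the worst case and on smooth tasks. The results concern existence and do not bound network width. A characterization for three or more classes remains open, as does a version of (5) optimized over $w$.

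## APPENDIX

### A. Proof of Theorem 1

Call a bounded smooth field $X$ with $\inf w\cdot X>0$ a *sweep*. Each of its orbits meets every height exactly once. Let $\pi(x)$ be the point at height zero on the orbit of $x$. Then $(\pi,s)$ is a diffeomorphism. Hence (iii) holds whenever some sweep has no forward orbit from $A_+$ to $A_-$.

**(i) implies (iii).** Translate so that $w_0=0$. By (2), $h_y<0$ forces $\dot h_y>0$. So once $h_y\ge0$ on a certified trajectory, this persists up to time $T$.

Let $B_y$ be the compact set of states $z(t,x)$ with $x\in A_y$, $t\in[0,T]$ and $h_y(z(t,x))\le0$. On $B_y$ we have $y\,w\cdot f\ge0$.

*Step 1: the sets $A_+\cup B_+$ and $A_-\cup B_-$ are disjoint.* A common point has the form $\xi=z(t_+,x_+)=z(t_-,x_-)$, where $x_y\in A_y$ and, for each $y$, either $t_y=0$ or $h_y(\xi)\le0$. Uniqueness of solutions gives $t_+\ne t_-$. By symmetry assume $t_+>t_-$.

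Then $t_+>0$, so $s(\xi)\le0$. The trajectory of $x_-$ therefore has nonpositive height throughout $[t_-,T]$. By time invariance, at time $t_-+T-t_+$ it equals $z(T,x_+)$, which has positive height. This is a contradiction.

*Step 2: a field that never descends.* Choose cutoffs $\chi_y$ with disjoint supports, equal to $1$ on open neighborhoods $N_y$ of $A_y\cup B_y$. Put

$$Y=\sum_y\chi_y\,\big(y\bar f+[y\,w\cdot f]_+\,w\big).$$

This field is bounded and Lipschitz, satisfies $w\cdot Y\ge0$, and equals $yf$ on $B_y$.

We claim that the $Y$-orbit $\zeta$ of any $x\in A_+$ with $s(x)\le0$ reaches positive height before leaving $N_+$. It agrees with $z=z(\cdot,x)$ up to the time $t_1=\inf\{t:s(z(t))>0\}<T$.

Suppose $s(\zeta)=0$ on a short interval after $t_1$. Then $w\cdot f(\zeta)\le0$ there, while $s(z)\ge0$. If $L$ is a Lipschitz constant of $f$, the nonnegative function $D=s(z)+|\bar z-\bar\zeta|$ satisfies $\dot D\le2LD$ almost everywhere, and $D(t_1)=0$. Thus $D=0$ on that interval, contrary to the definition of $t_1$. Since $s(\zeta)$ is nondecreasing, the claim follows.

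Symmetrically, backward $Y$-orbits from $A_-\cap\{s\ge0\}$ reach negative height before leaving $N_-$.

*Step 3: a sweep.* By continuous dependence and compactness, both properties persist under uniformly small changes of $Y$. Mollify $Y$ and add a small positive multiple of $w$ to obtain a sweep $X$ with both properties.

Suppose a forward $X$-orbit runs from $x_+\in A_+$ to $x_-\in A_-$. If $s(x_+)>0$, then $x_+\in N_-$. If $s(x_-)<0$, then $x_-\in N_+$. Otherwise, the point of the orbit at height zero lies in both $N_+$ and $N_-$. Each case contradicts $N_+\cap N_-=\emptyset$.

**(iii) implies (ii) and (iv).** Work in the coordinates $(\pi,s)$ and let $X=\partial_s$, so that $w\cdot X=1$. On each line $\pi=\text{const}$, some threshold lies strictly above $A_-$ and strictly below $A_+$. By compactness the same threshold works on nearby lines. A partition of unity gives a smooth, compactly supported $g$ and an $\eta>0$ with

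$$y\,(s-g(\pi))\ge\eta\quad\text{on }A_y.$$

Choose a cutoff $\chi(s)$ equal to $1$ at all heights of the pair, with $|\chi'|\sup|g|\le1/2$. Put $F=s-\chi(s)g(\pi)$. Then $X\cdot\nabla F\ge1/2$, so $\nabla F$ is never a nonpositive multiple of $w$. This proves (ii).

For (iv), take $f=\lambda(s-g(\pi))X$. Along its orbits $\pi$ is constant and $s-g(\pi)$ is multiplied by $e^{\lambda t}$. Hence $\dot h_y\ge\lambda\eta$ on trajectories from $A_y$. Choose $M$ with $h_y\ge-M$ on $A_y$, and then $\lambda>0$ with

$$\lambda\eta>-\alpha(-M-1),\qquad \lambda\eta T>M.$$

Both requirements of Definition 1 now hold with slack. ReLU networks with one hidden layer are globally Lipschitz and approximate continuous maps uniformly on compact sets [11]. Approximate $f$ on a ball containing all these trajectories in its interior. By Grönwall's inequality, a sufficiently accurate approximation still certifies the pair.

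**(ii) implies (iii).** Let $K$ be a closed ball outside which $F=s$. On the open set where $\nabla F$ is not a nonpositive multiple of $w$, put $\nu=\nabla F/|\nabla F|$. Take a cutoff $\chi$ supported in this set and equal to $1$ on $K\cap\{F=0\}$.

Then $X=w+\chi\nu$ is a sweep. On $\{F=0\}$ we have $\nu\cdot X=\nu\cdot w+\chi>0$, because either $\chi=1$ or $\nu=w$. Thus $\{F>0\}$ is forward invariant, which proves (iii).

Finally, (iv) implies (i) by definition. ∎

We record two consequences.

- **Openness.** By (ii), sufficiently small compact neighborhoods of a $w$-certifiable pair form a $w$-certifiable pair.
- **Invariance.** Let $\Lambda$ be a diffeomorphism of $\mathbb R^d$ with $s\circ\Lambda=\varphi\circ s$, where $\varphi$ is an increasing diffeomorphism of $\mathbb R$. If $\Lambda(A_\pm)$ is $w$-certifiable, so is $A_\pm$: use $\pi\circ\Lambda$ in (iii).

Invariance allows the two sets of a pair to be translated by independent small horizontal vectors $\xi_\pm$. For this, take $\Lambda(x)=x+\sum_y\chi_y(x)\xi_y$ with disjointly supported cutoffs equal to $1$ on the two sets.

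### B. Proof of Proposition 1

Choose points $o_y$ outside the support of $\Psi$ with $h_y(o_y)>0$. The convex hulls of $\Psi(A_y)\cup\{o_y\}$ lie in opposite open half-spaces. Take a smooth, compactly supported field equal to $o_y-z$ on the corresponding hull, and let $f$ be its pullback under $\Psi$. For $x\in A_y$,

$$\Psi(z(t,x))=o_y+e^{-t}(\Psi(x)-o_y).$$

Hence $h_y\to h_y(o_y)>0$ and $\dot h_y\to0$, uniformly in $x$. This proves the first claim for large $T$.

For the second, put $\tilde h_y(z)=\eta-|\Psi(z)-o_y|^2$ with $\eta>0$ small, and enlarge $T$ if necessary. Along these trajectories, $\dot{\tilde h}_y=2|\Psi(z)-o_y|^2\ge-\tilde h_y$. ∎

### C. Proofs of Lemmas 1 and 2

**Lemma 1.** By Theorem 1(iv), it suffices to treat $\alpha(r)=r$. Suppose a possibly time-varying field certifies the pair. Then $e^th_y(z(t,x))$ is nondecreasing for $x\in A_y$. Put

$$G_t(u,v)=z(t,\rho(u))-z(t,\beta(v)).$$

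This vector is nonzero because the flow is injective. Adding the two monotonicity statements shows that $e^t\,w\cdot G_t$ is nondecreasing.

Consider $G_t(u,v)+\lambda\omega$ on $D^a\times D^b\times[0,\lambda_0]$, for $t\in[0,T]$. It has no zero at $\lambda=0$, and none at $\lambda=\lambda_0$ if $\lambda_0$ is large. By (H1), it has positive height on the rest of the boundary. Its Brouwer degree at $0$ is therefore independent of $t$.

At $t=0$ the degree is $\pm1$ by (H2). At $t=T$ it is zero, since $w\cdot G_T>0$ everywhere. This is a contradiction. ∎

**Lemma 2.** (a) Call the elements of $\tau_i+\ell(\mathbb Z+\frac12)$ midpoints. For small $\eta$, each point of $A_\pm$ has at most $k$ coordinates within $\eta$ of a midpoint.

Choose increasing diffeomorphisms $\varphi_i$ of $\mathbb R$ that fix all grid values and midpoints. Require that they send every number farther than $\eta$ from the midpoints to within $\eta$ of its nearest grid value. Put $\Lambda(x)=(\varphi_i(x_i))_i$.

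For $x\in A_y$, round the coordinates of $\Lambda(x)$ that were so moved to those grid values. The result lies in $(x+Q)\cap\Sigma_k$ and is within $\eta\sqrt d$ of $\Lambda(x)$. By openness, $\Lambda(A_\pm)$ is $w$-certifiable for small $\eta$. Invariance finishes the proof.

(b) The horizontal parts of each set lie in finitely many flats of dimension at most $k$. Since $2k\le d-2$, their difference set has measure zero in $w^\perp$. After an arbitrarily small horizontal translation of one set, the horizontal parts are disjoint. Then (iii) holds with $\pi(x)=\bar x$, and invariance applies. ∎

### D. Proof of Theorem 2 and Corollary 1

**Upper bound.** We may assume $\epsilon<\delta/4$. Let $w$ be the last coordinate vector, $k=m-1$ and $\ell=\delta d^{-1/p}/2$. Every vector in $Q$ has norm at most $\delta/4$. Draw $\tau$ uniformly from $[0,\ell)^d$, and call $x$ *bad* if its $\epsilon$-ball meets $\Sigma_k^*$.

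For a bad point, some projection of the ball onto $m$ coordinates contains a point of the corresponding midpoint lattice. For each choice of coordinates, the expected number of such lattice points is

$$\frac{(2\epsilon)^m\,\Gamma(1+1/p)^m}{\ell^m\,\Gamma(1+m/p)}\le\Big(\frac{4\epsilon}{\delta}\Big)^m\Big(\frac{epd}{m}\Big)^{m/p}\le\Big(\frac{12e\,\epsilon}{\delta}\Big)^m.$$

We used $\Gamma(1+1/p)\le1$, $\Gamma(1+t)\ge(t/e)^t$, $d\le3m$ and $(3ep)^{1/p}\le3e$. For $p=\infty$ the expectation is $(4\epsilon/\delta)^m$.

Since $\binom dm\le4^m$ and $48e<131$, some shift makes the bad mass at most $(131\epsilon/\delta)^m$. Fix this shift.

Take any compact set of points in the supports that are not bad. Their $\epsilon$-balls form a pair $A_\pm$ avoiding $\Sigma_k^*$. The sets $A_\pm+Q$ are disjoint, because $2(\epsilon+\delta/4)<\delta$. The two parts of Lemma 2 show that $A_\pm$ is certifiable. Inner regularity of $\mathbb P$ gives (3).

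**Lower bound.** Scale so that $\delta=1$. Put $a=m$ and $b=d-1-m\le m$. In $\mathbb R^a\times\mathbb R^b\times\mathbb R$, define a positive cup and a negative cap:

$$\begin{aligned}H_+&=\{(u,0,-1):\|u\|\le1\}\ \cup\ \{(u,0,r):\|u\|=1,\ -1\le r\le d+1\},\\ H_-&=\{(0,v,1):\|v\|\le1\}\ \cup\ \{(0,v,r):\|v\|=1,\ -d-1\le r\le1\}.\end{aligned}$$

These are topological balls of dimensions $a$ and $b$. Their distance is at least $1$: either one of two given points lies on a wall, or their last coordinates differ by at least $2$.

Suppose $w_d=\max_i|w_i|$. If one of two points $x_\pm\in H_\pm$ lies on its rim, then

$$w\cdot(x_+-x_-)\ge w_d\,\big(d-(d-1)\big)>0.$$

This is (H1). Let $\omega$ be the last coordinate vector. The only zero in (H2) is at $u=v=0$, $\lambda=2$, and it is nondegenerate. So $H_\pm$ is not $w$-certifiable.

Take $2d$ widely separated copies of $H_\pm$, using signed coordinate permutations to point their axes along all signed coordinate directions. Every $w$ fails on some copy. Let the dataset consist of an $\epsilon$-net of each cup and each cap. Its perturbation balls cover all copies, so it cannot be robustly certified in full.

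We now count points. Comparing volumes of disjoint balls gives an $\epsilon$-net of the floor of $H_+$ with at most $(3/\epsilon)^a$ points. The same comparison in a shell gives an $(\epsilon/2)$-net of $\{\|u\|=1\}$ of size at most

$$\frac{(1+\epsilon/4)^a-(1-\epsilon/4)^a}{(\epsilon/4)^a}\le2a\,(5/\epsilon)^{a-1}.$$

The interval $[-1,d+1]$ has an $(\epsilon/2)$-net with at most $(d+3)/\epsilon$ points. So $H_+$ needs at most $(1+d(d+3)/5)(5/\epsilon)^m\le d^2(5/\epsilon)^m$ points, and the same bound holds for $H_-$. Since $d\le3^m$, the total is at most

$$4d^3(5/\epsilon)^m\le(540/\epsilon)^m.$$

It remains to show classifiability. Sliding $H_+$ in the direction $-\omega$ keeps it at distance at least $1$ from $H_-$, by the case distinction above. Enlarge all pieces by any radius below $1/2$, and slide each cup until the $4d$ pieces lie in disjoint round balls. This is possible if the copies were placed far enough apart.

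Shrink those balls and move them along disjoint paths to the correct sides of a hyperplane. The isotopy extension theorem gives the required compactly supported diffeomorphism.

**Corollary 1.** Below the first radius, some shift has bad mass less than $1/n$, so no data point is bad. The second claim is part (b) with $\epsilon=540\,\delta n^{-1/m}$. ∎

### E. Proof of Theorem 3(a)

Let $\mu(\gamma,\epsilon)$ be the infimum, over models, of the volume of points in $A_+^\gamma\cup A_-^\gamma$ that are not robustly certified. It is nonincreasing in $\gamma$, and for fixed $\gamma$ it is proportional to $E(\mathbb P_\gamma,\epsilon)$. We use the following consequence of Lemma 2(a).

**Fact.** Let $A'_\pm$ be the closed Euclidean $2\sqrt d\,\ell$-neighborhoods of $A^\gamma_\pm$, and suppose they are disjoint. If $A'_\pm\cap\Sigma_k$ is $w$-certifiable, then models with direction $w$ robustly certify all of $A_\pm^\gamma$ except a set of volume $O(\epsilon^{k+1})$.

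To see this, discard the points at distance less than $2\epsilon$ from $\Sigma_k^*$, which has codimension $k+1$. For small $\epsilon$, Lemma 2(a) applies to the balls around the remaining points.

**Claim.** Let $k\le d-1$ and $\gamma<\gamma'$. If $\liminf_{\epsilon\to0}\mu(\gamma,\epsilon)/\epsilon^k=0$, then $\mu(\gamma',\epsilon)=O(\epsilon^{k+1})$. If in addition $k=d-1$, then $\mu(\gamma',\epsilon)=0$ for small $\epsilon$.

*Proof.* Choose $\ell$ so that the neighborhoods $A'_y$ of $A_y^{\gamma'}$ lie in the interior of $A_y^\gamma$. Given $\eta>0$, take a small $\epsilon$ and a model that fails on volume at most $\eta\epsilon^k$. Let $Z$ be the set of points of $A'_\pm$ that this model does not certify.

No point within distance $\epsilon$ of $Z$ is robustly certified. A maximal packing therefore covers $Z$ by at most $C\eta\epsilon^{k-d}$ balls of radius $2\epsilon$. Align a grid with the model's readout $w$ and shift it uniformly. Each ball meets $\Sigma_k$ with probability at most $C(\epsilon/\ell)^{d-k}$. Here $C$ depends only on $d$.

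If $C^2\eta<\ell^{d-k}$, some shift has $\Sigma_k\cap Z=\emptyset$. Then $A'_\pm\cap\Sigma_k$ is $w$-certifiable. Keep this grid and this $w$ fixed. The Fact now gives the first conclusion for all small radii.

If $k=d-1$, let $P_y\subset A'_y$ be the union of the closed grid cubes meeting $A_y^{\gamma'}$. It is a neighborhood of $A_y^{\gamma'}$. Apply (iii) to $A'_\pm\cap\Sigma_{d-1}$. A line $\pi=\text{const}$ that rose from $P_+$ to $P_-$ would rise from $\partial P_+$ to $\partial P_-$, which (iii) excludes. Hence $P_\pm$ is $w$-certifiable, and the Claim follows.

Now let $q(\gamma)$ be the largest integer $k\le d$ with $\mu(\gamma,\epsilon)=O(\epsilon^k)$. It is nondecreasing in $\gamma$, and at least $m$ by Theorem 2(a). It is therefore locally constant outside at most $d-m=\lceil d/2\rceil$ points. Consider any other $\gamma$.

If $q(\gamma)\le d-1$, the Claim forces $\liminf\mu(\gamma,\epsilon)/\epsilon^{q(\gamma)}>0$, since otherwise $q$ would jump at $\gamma$. If $q(\gamma)=d$, apply the Claim with $k=d-1$ at a slightly smaller level. It gives $\mu(\gamma,\epsilon)=0$ for small $\epsilon$. ∎

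### F. Proof of Theorem 3(b)

Write $S=\{F=0\}$. Near a reversed point $c$, the surface is a graph over the horizontal plane, with the positive class below it. Measure height from $c$. The Morse lemma gives horizontal coordinates $(u,v)\in\mathbb R^a\times\mathbb R^b$ in which

$$\operatorname{sign}F=\operatorname{sign}\big(|u|^2-|v|^2-s\big). \tag{6}$$

We choose the sign convention for curvature so that $a=a(c)$ and $b=b(c)$.

**Lower bound.** Fix a small $r>0$. On the balls $|u|\le r$ and $|v|\le r$, consider the two families of discs

$$\rho(u)=(u,\ v_0,\ |u|^2-\sigma),\qquad \beta(v)=(u_0,\ v,\ \sigma'-|v|^2),$$

where $|u_0|,|v_0|\le r/4$ and $\sigma,\sigma'\in[r^2/8,r^2/4]$. By (6), they lie in $A_+^\gamma$ and $A_-^\gamma$ respectively, once $\gamma$ is small.

The height difference is $|u|^2+|v|^2-\sigma-\sigma'$, which is at least $r^2/2$ on the boundary of the product. The horizontal parts agree only at $(u,v)=(u_0,v_0)$, where the height difference is negative. Thus every choice of one disc from each family satisfies Lemma 1 with $\omega=w$.

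Consequently, for any model with direction $w$, either every positive disc or every negative disc contains an uncertified point. In the first case, each positive disc contains a set of $u$-measure $\Omega(\epsilon^a)$ that is not robustly certified. Fubini's theorem in the coordinates $(u,v_0,\sigma)$ gives lost volume $\Omega(\epsilon^a)$. The second case gives $\Omega(\epsilon^b)$. Choosing $c$ to attain the minimum in (5) proves $E_w=\Omega(\epsilon^q)$.

**Upper bound.** *Step 1: a rising field with isolated zeros.* Near each reversed point, use the field

$$\dot u=u,\qquad\dot v=-v,\qquad\dot s=s^2+|u|^2+|v|^2. \tag{7}$$

Put $R=|u|^2+|v|^2$. On $S$ we have $|s|\le R$. The derivative of $|u|^2-|v|^2-s$ along (7) is therefore $R-s^2>0$ on $S$ whenever $0<R<1$.

Near other points of $S$, use $w+\nabla F/|\nabla F|$. Away from $S$, use $w$. Outside a large ball, one of these two choices is a suitable constant field. A partition of unity gives a smooth field $X$ with these properties:

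- It equals (7) near each reversed point and is constant outside a compact set.
- Except at the reversed points, $w\cdot X>0$ everywhere and $X\cdot\nabla F>0$ on $S$.

In particular, $\{F>0\}$ is forward invariant. If there are no reversed points, $X$ is a sweep and we are done by Theorem 1.

Otherwise put $k=q-1$. By the Fact in Appendix E, it suffices to show that every pair $P_y\subset\Sigma_k\cap\{yF>0\}$ is $w$-certifiable.

Let $W^s(c)$ and $W^u(c)$ be the sets of points other than $c$ whose forward and backward orbits, respectively, converge to $c$. By (7), those orbits eventually lie in $\{u=0\}$ and $\{v=0\}$, respectively. So $W^s(c)$ is covered by countably many manifolds of dimension $b(c)+1$, and $W^u(c)$ by countably many of dimension $a(c)+1$. These manifolds are tangent to $X$, and hence transverse to horizontal planes.

Say that $c$ has *type $+$* if $a(c)\ge b(c)$, and *type $-$* otherwise.

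*Step 2: no orbit runs from type $-$ to type $+$.* If $c'$ has type $-$ and $c$ has type $+$, then

$$a(c')+b(c)\le d-2. \tag{8}$$

Treat the heights of the reversed points in increasing order. Just below each, choose a closed horizontal slab lying above all lower reversed points. In the slab, take coordinates $(\pi,s)$ in which $X=(w\cdot X)\,\partial_s$. Replace $X$ there by

$$(w\cdot X)\big(\partial_s+\psi(s)\,\xi\cdot\partial_\pi\big),$$

where $\psi$ is smooth, is supported inside the slab and has integral $1$. This translates the passage map through the slab by $\xi\in\mathbb R^{d-1}$.

The unstable set of a lower point $c'$ meets the bottom of the slab in dimension at most $a(c')$. The stable set of a point $c$ at the current height meets the top in dimension at most $b(c)$. By (8), almost every $\xi$ removes all connections from type $-$ points to type $+$ points at this height. Later slabs do not affect these connections.

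For small $\xi$, the field remains bounded, Lipschitz and transverse to $S$ in the slab. Its vertical component is unchanged, and (7) still holds on smaller neighborhoods.

*Step 3: general position of the data.* Let $c$ have type $+$, so that $a(c)\ge q=k+1$. Pairs of points of equal height in $P_+\times W^s(c)$ are covered by countably many manifolds of dimension $k+b(c)\le d-2$. Almost every horizontal translate of $P_+$ therefore misses $W^s(c)$.

Likewise, almost every horizontal translate of $P_-$ misses $W^u(c)$ for each $c$ of type $-$. By invariance, we may assume both properties while keeping $P_y\subset\{yF>0\}$.

*Step 4: removing the zeros.* For $\eta>0$, the field $X+\eta w$ is a sweep. Suppose that for a sequence $\eta\to0$ it has orbit segments from $P_+$ to $P_-$. Pass to a subsequence whose endpoints converge to $x_\pm\in P_\pm$.

If the travel times stay bounded, an $X$-orbit joins $x_+$ to $x_-$. Forward invariance of $\{F>0\}$ excludes this. So we may assume that they tend to infinity, and then the forward $X$-orbit of $x_+$ has bounded height. Since $X$ is bounded and $w\cdot X$ is bounded below away from the zeros, this orbit converges to a reversed point $c_1$.

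The segments therefore pass arbitrarily close to $c_1$, and afterwards leave a fixed small ball around it. The time needed to leave tends to infinity. Any limit of the first exit points thus has its whole backward orbit in that ball, and so lies in $W^u(c_1)$.

Repeat the argument from these exit points, stopping when the remaining travel times are bounded. The heights of successive reversed points strictly increase, so the process ends. It produces $c_1,\dots,c_j$, joined consecutively by $X$-orbits, with $x_+\in W^s(c_1)$ and $x_-\in W^u(c_j)$.

By Step 3, $c_1$ has type $-$ and $c_j$ has type $+$. Some orbit in the chain therefore runs from type $-$ to type $+$, contradicting Step 2. Hence, for small $\eta$, the sweep $X+\eta w$ has no forward orbit from $P_+$ to $P_-$. By Theorem 1 the pair is $w$-certifiable, and $E_w=O(\epsilon^q)$ follows. ∎
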